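# Think out of the Feasible Set: The Parallel Complexity of Convex Optimization with Sparse Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much parallelism sparse stochastic gradients allow in non-smooth convex optimization. Gradient estimates have bounded second moment and at most $k$ non-zero entries on average, and each coordinate is non-zero with probability at most $p$. The oracle may be queried anywhere in $\mathbb R^d$, and only oracle calls are counted.

Our first algorithm, WIDECUT, works on any compact convex constraint set, with an error controlled by a Gaussian width of the set. Up to logarithmic factors, $N$ rounds of polynomially many queries give error $\sqrt k/N^2$ on the simplex and $\sqrt k/N^{3/2}$ on the Euclidean ball. We prove matching lower bounds in $N$, $k$ and $p$ for the simplex and for every body invariant under permutations and sign changes. These hold when the dimension is sufficiently large relative to the parameters and the number of queries.

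Our second algorithm, COAST, has nearly optimal total work. It shows that, in the worst case over high-dimensional constraint sets, $T$ queries can be shared with near-linear speed-up among $\tilde\Theta(\max\{1/p,(T^2/k)^{1/3}\})$ processes. Algorithms that query only feasible points are limited to $O(1/p)$ processes, even when $k=1$.

## 1 Introduction

A basic task in machine learning is to approximate

$$x^*\in\arg\min_{x\in\mathcal X}f(x), \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is a known convex set and the convex loss $f$ is seen only through noisy gradients. A parallel method has a *linear speed-up* if its $\tau$ processes together need about as many gradients as a serial method.

Since Hogwild! [15], sparsity of the gradients has been the standard route to such guarantees. Suppose that each coordinate is non-zero with probability at most $p$. Duchi et al. [8] obtained a linear speed-up on boxes when $p\tau\lesssim1$. Joulani, György and Szepesvári [11] introduced ASYNCADA and HEDGEHOG, which handle generic constraints and the simplex when $p\tau^2\lesssim1$. These results leave three questions open.

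First, the admissible number of processes does not grow with the length of the run. Is this a property of the problem or of the algorithms?

Second, the guarantees improve only as $N^{-1/2}$ in the number $N$ of parallel rounds. How fast can the error decrease if processes are plentiful?

Third, how does the shape of the constraint set affect what parallel computation can achieve?

### 1.1 Contributions

We answer these questions under the second-moment and sparsity assumptions of [11], with two changes. We also track the expected number $k$ of non-zero entries, and we allow queries outside $\mathcal X$.

Theorem 1 bounds the error after $\tilde O(N)$ rounds on an arbitrary compact convex set. Theorem 3 identifies the optimal error, up to logarithms, for the simplex and for each symmetric body of sufficiently high dimension. Table 1 gives examples.

| $\mathcal X$ | $N\le\sqrt{k/p}$ | $N\ge\sqrt{k/p}$ |
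|---|---|---|
| simplex | $\sqrt p/N$ | $\sqrt k/N^2$ |
| unit $\ell_q$ ball, $1\le q\le2$ | $\sqrt p\,N^{-1/q}$ | $\sqrt k\,N^{-1-1/q}$ |
| unit $\ell_q$ ball, $2\le q\le\infty$ | $\sqrt k\,(p/(kN))^{1/q}$ | $\sqrt k\,N^{-3/q}$ |

Table 1: Optimal error after $N$ rounds for unit second moment, up to logarithmic factors, under the dimension conditions of Theorem 3.

Theorem 2 and Corollary 1 locate the end of linear speed-up in the worst case over constraint sets. Proposition 1 shows that passing $1/p$ processes requires infeasible queries.

**Earlier work.** For dense gradients, randomized smoothing [7] and ball acceleration [1, 2] lead to $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds for error $\epsilon$. Carmon et al. [4] attain this with nearly optimal work, using the reweighted estimator that we also use. Chakrabarty et al. [5] observed that Gaussian smoothing has small bias for $\ell_\infty$-Lipschitz functions. The exponent in Theorem 2 comes from combining these two ideas. We give a direct proof for arbitrary constraints.

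The ball-acceleration exponent is optimal on Euclidean balls [2]. Theorem 1 improves it on narrower sets by combining acceleration with centre-of-gravity cuts. Related devices appear in accelerated level methods [12] and in cutting-plane methods based on enlarged bodies [9].

The $\sqrt p$ branch of Theorem 1 is essentially a serial statement in the nonstandard setting of Guzmán [10]. We recall recent work of Martínez-Rubio, Guzmán and coauthors on such serial rates, and claim no novelty for that branch.

Our lower bound uses Nemirovski's layered maximum [14] and the idea of a wall function [1], with a wall designed for sparse gradients. Parallel lower bounds for feasible queries in $\ell_q$ geometries appear in [6, 17].

Sections 2 and 3 give the setting and standard tools. Section 4 develops the common framework, and Sections 5 and 6 present the algorithms. Section 7 contains the lower bounds. Proofs are in the appendices.

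### 1.2 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\Pi$ for the projection onto $\mathcal X$. The $j$-th coordinate of $x$ is $x^{(j)}$, and $|x|_{(j)}$ is its $j$-th largest magnitude. The vector $Z$ is standard Gaussian, and $w(K)=\mathbb E\sup_{u\in K}\langle Z,u\rangle$ is the Gaussian width of $K$. The letters $C$ and $c_0$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors, including factors of $\log d$.

## 2 Problem setting: sparse gradients in parallel

Let $d\ge2$, let $\mathcal X$ be compact and convex with diameter $R>0$, and let $f:\mathbb R^d\to\mathbb R$ be convex. The *error* of $x\in\mathcal X$ is $f(x)-f(x^*)$.

**Assumption 1.** There are known $G>0$, $p\in(0,1]$ and $k\ge1$ such that a query at any $x\in\mathbb R^d$ returns, using fresh randomness, a vector $g$ with

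$$\mathbb Eg\in\partial f(x),\qquad \mathbb E\|g\|^2\le G^2,\qquad \max_j\mathbb P\{g^{(j)}\ne0\}\le p,\qquad \sum_j\mathbb P\{g^{(j)}\neq0\}\le k .$$

A *round* is a batch of queries chosen before any of their answers is seen. Computation between rounds is free.

**Rounds and delays.** Suppose that the answer to query $t$ becomes available just before query $t+\tau$. Then any run of $T$ queries consists of $\lceil T/\tau\rceil$ rounds. Conversely, if delays are at most $\tau$, a round of $\tau$ queries can be completed within $2\tau$ steps. Our results therefore also apply to delays bounded by $\tau$.

## 3 Preliminaries: smoothing and reweighting

Let $f_\rho(x)=\mathbb Ef(x+\rho Z)$ and $\Gamma=2G$. Part (b) below is the observation of [5], and part (c) is the estimator of [4].

**Lemma 1.** *Under Assumption 1:*

*(a) $\|\mathbb Eg\|\le\sqrt p\,G$ and $\|\mathbb Eg\|_1\le\sqrt k\,G$.*

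*(b) $f\le f_\rho\le f+\rho G\sqrt{2k\log 2d}$.*

*(c) Let $g$ answer a query at $y+\rho Z$. For any fixed $v\in\mathbb B$, the vector $\hat g=e^{\langle Z,v\rangle-\|v\|^2/2}g$ satisfies $\mathbb E\hat g=\nabla f_\rho(y+\rho v)$ and $\mathbb E\|\hat g\|^2\le\Gamma^2$.*

*(d) Let $U$ be uniform on $[0,1]$, and let $g$ answer a query at $x+U(y-x)+\rho Z$, where $\rho\ge0$. Then $\langle g,y-x\rangle$ has mean $f_\rho(y)-f_\rho(x)$ and second moment at most $G^2\|y-x\|^2$.*

By (c), the answers from one round can drive many sequential steps of stochastic gradient descent (SGD) inside a ball of radius $\rho$. Each answer is used once. By (b), sparsity lets this radius be almost independent of $d$.

## 4 A framework: local probes and global cuts

### 4.1 What one round can compute

For $x\in\mathcal X$ and $\theta\in(0,1]$, define the convex function

$$h(z)=\frac{f_\rho((1-\theta)x+\theta z)-(1-\theta)f_\rho(x)}{\theta}\ \le\ f_\rho(z). \tag{2}$$

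If $\rho=\theta r$, Lemma 1(c) supplies stochastic gradients of $h$ throughout a ball $c+r\mathbb B$.

**Procedure PROBE$(x,c)$**, with parameters $\theta,r,\eta,B$ and $\rho=\theta r$:

1. Make $2B$ queries at independent copies of $(1-\theta)x+\theta c+\rho Z$.
2. Set $z_0=\Pi(c)$. Using the first $B$ answers, iterate $z_{s+1}=\Pi(z_s-\eta\hat g_s)$, where $\hat g_s$ estimates $\nabla h(z_s)$. Stop at the first $t$ such that $\|z_t-c\|>r$ or $t=B$.
3. Using the other $B$ answers, run projected SGD for $h$ on $\mathcal X\cap(c+r\mathbb B)$ with step-size $2r/(\Gamma\sqrt B)$. Let $\bar z$ be the average iterate. If the set is empty, let $\bar z=x$.
4. Return $(t,z_t,\bar z)$.

Let $h_{\min}$ be the minimum of $h$ on $\mathcal X\cap(c+r\mathbb B)$, and let $S=\sum_{s<t}(h(z_s)-h_{\min})\ge0$.

**Lemma 2 (Probe).**

*(a) If $\mathcal X\cap(c+r\mathbb B)\neq\emptyset$, then $\mathbb Eh(\bar z)-h_{\min}\le2r\Gamma/\sqrt B$.*

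*(b) For every fixed $u\in\mathcal X$,*

$$2\eta\sum_{s<t}(h(z_s)-h(u))\le\|c-u\|^2-\|z_t-u\|^2+M,$$

*where $\mathbb EM\le\eta^2B\Gamma^2$ and $\mathbb E|M|\le2\eta\Gamma R\sqrt B+\eta^2B\Gamma^2$.*

*(c) If $c\in\mathcal X$, then $\mathbb E\|z_t-c\|^2\le(1+\lceil\log_2B\rceil)(8\eta\,\mathbb ES+4\eta^2B\Gamma^2)$.*

### 4.2 How many cuts a set can absorb

**Definition 1.** A set $\mathcal X$ has *$N$-scale at most $\omega$* if there is a compact convex set $K$ with

$$\mathcal X\subseteq K+\omega\sqrt N\,\mathbb B\qquad\text{and}\qquad w(K)\le\omega N .$$

The choices $\omega=R/\sqrt N$ and $\omega=w(\mathcal X)/N$ are always valid. For the simplex, the second gives $\omega=\sqrt{2\log2d}/N$.

Let $\mu$ be the log-concave probability measure with density proportional to $\exp(-\operatorname{dist}(z,K)^2/2\omega^2)$. Start from $P=\mathbb R^d$. To *cut* with a unit vector $v$, let $c$ be the centroid of $\mu$ restricted to $P$, and replace $P$ by $P\cap\{z:\langle v,z-c\rangle\ge0\}$. The *margin* of this cut at $u$ is $\langle v,u-c\rangle$.

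**Lemma 3 (Cuts).** *In any sequence of $8N$ cuts, every $u\in\mathcal X$ has margin less than $\gamma:=\omega\sqrt{2\log16N}$ at least once.*

## 5 WIDECUT: acceleration governed by Gaussian width

Each probe either lowers the objective or yields a cut with a large margin. In the second case the cut points from the centre of the ball to the endpoint of the SGD walk.

**Algorithm 1: WIDECUT.** Set $\theta=1/N$, $r=4\gamma$, $J=\lceil\log_2(5N^2)\rceil$ and $B=\lceil CN^6J^2\rceil$. Pick any $x\in\mathcal X$. For $j=1,\dots,J$, set $\Delta=5GN\omega2^{-j}$, $\eta=r^2/(B\Delta)$ and $P=\mathbb R^d$, and repeat the following $16N$ times:

1. Let $c$ be the $\mu$-centroid of $P$. Call PROBE$(x,c)$ and put $y=(1-\theta)x+\theta\bar z$.
2. Estimate $f_\rho(y)-f_\rho(x)$ by averaging $B$ samples from Lemma 1(d).
3. If the estimate is at most $-\theta\Delta/4$, set $x\leftarrow y$. Otherwise cut in the direction $z_t-c$, or in any direction if $z_t=c$.

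Return $x$.

When $\sqrt p<\sqrt{k\log d}/N$, we use a simpler variant that cuts with averaged gradients. It is described in Appendix B.

### 5.1 Analysis of WIDECUT

**Theorem 1.** *Suppose that Assumption 1 holds and that $\mathcal X$ has $N$-scale at most $\omega$. Then $CN\log2N$ rounds and $CN^8/p$ queries suffice to find, with probability at least $0.9$, a point of $\mathcal X$ with error at most*

$$C\,G\,\omega\sqrt{\log2N}\,\min\left\{\sqrt p,\ \frac{\sqrt{k\log d}}{N}\right\}.$$

**Remark 1.** Taking $K=\mathcal X$ gives error $\tilde O(G\sqrt k\,w(\mathcal X)/N^2)$ on every constraint set, without smoothness or strong convexity. On the simplex, if $|g^{(j)}|\le G_\infty$ always, we may take $G=\sqrt k\,G_\infty$. The error is then $\tilde O(kG_\infty/N^2)$.

**Remark 2.** A known closed convex regularizer $\phi$, finite on $\mathcal X$, can be added at the cost of one round and polynomially more queries. A minimizer of $f+\phi$ satisfies $\phi\le\min_{\mathcal X}\phi+GR$. Run the algorithm in parallel on the sets $\mathcal X\cap\{\phi\le\min_{\mathcal X}\phi+i\epsilon\}$ for $i\le\lceil GR/\epsilon\rceil$, and compare the outputs using Lemma 1(d). These sets have $N$-scale at most $\omega$, and the additional error is $O(\epsilon)$.

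## 6 COAST: near-linear speed-up on any constraint set

WIDECUT needs accurate probes because every cut must be correct. COAST instead continues the SGD walk from one round to the next, so that its noise averages out. A probe that stops early receives a smaller weight, as in the damped momentum step of [3].

**Algorithm 2: COAST.** Given $N$ rounds of $\tau$ queries, let $T=N\tau$ and

$$J=\lceil\log_22T\rceil,\quad \kappa=140J,\quad n=\lfloor N/J\rfloor,\quad B=\lfloor\tau/2\rfloor,\quad \theta=\kappa/n,\quad r=\kappa R/\sqrt n .$$

Pick $x\in\mathcal X$ and set $\Delta=GR$. While $\Delta\ge4\kappa r\Gamma/\sqrt B$:

1. Set $x_1=c_1=x$ and $\eta=\kappa R^2/(nB\Delta)$.
2. For $i=1,\dots,n$, call PROBE$(x_i,c_i)$. Set $\beta_i=t/B$, $c_{i+1}=z_t$ and $x_{i+1}=x_i+\beta_i\theta(\bar z-x_i)$.
3. Set $x=\sum_{i\le n}\beta_ix_i/\sum_{i\le n}\beta_i$ and halve $\Delta$.

Return $x$. If $\tau=1$, $n<\kappa$ or $\sqrt p\le\sqrt{k\log d}/N$, run mini-batch SGD instead.

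**Theorem 2.** *Under Assumption 1, on any compact convex $\mathcal X$, COAST uses at most $N$ rounds of $\tau$ queries. With probability at least $0.9$, its error is at most*

$$C\,GR\log^4(2T)\left(\frac1{\sqrt T}+\min\left\{\sqrt{\frac pN},\ \frac{\sqrt{k\log d}}{N^{3/2}}\right\}\right).$$

## 7 Matching lower bounds

Call $\mathcal X$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. For a symmetric body or the simplex, let $a_n$ be the largest $a$ such that $a(e_1+\dots+e_n)\in\mathcal X$. Averaging over permutations gives $a_{mn}\ge a_n/m$. Define

$$D=\max\{k/p,N^2\},\qquad L=G\sqrt{k/D}=G\min\{\sqrt p,\sqrt k/N\},\qquad \mathcal E_N=L\max_{1\le b\le D}\sqrt b\,a_{Nb},$$

where $b$ ranges over the integers.

**Theorem 3.** *Let $\mathcal X$ be a symmetric convex body or the simplex. Let $N,Q\ge1$ and $\ell=\lceil2\log_2(32NQ)\rceil$, and suppose that $d\ge C(\ell D)^3$.*

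*(i) Under Assumption 1, $CN\log2N$ rounds and $CN^8/p$ queries suffice for error $C\mathcal E_N\sqrt{\log2N}\log d$, with probability at least $0.9$.*

*(ii) For every randomized algorithm with fewer than $N$ rounds and at most $Q$ queries, there is an instance satisfying Assumption 1 on which, with probability at least $3/4$, its error is at least*

$$\frac{c_0L}{\ell^2}\max_{1\le b\le D}\min\{1,\sqrt{pb/k}\}\,\sqrt b\,a_{Nb}.$$

*(iii) If moreover $d\ge CQ(\ell D)^3$, the bound in (ii) improves to $c_0\mathcal E_N/\ell^2$.*

**Remark 3.** We have $\mathcal E_{mN}\ge\mathcal E_N/m^2$, so the extra logarithm in the number of rounds costs only logarithmic factors in the error. Parts (i) and (iii) therefore match. Table 1 follows from $a_n=n^{-1/q}$.

**Remark 4.** Part (ii) permits any number of queries polynomial in $d$. It matches (i) for $\ell_q$ balls with $q\ge2$, and is within a factor $\tilde O(\sqrt{k/p})$ of (i) for all the sets covered. Both lower bounds hold even if the algorithm receives exact function values and subgradients.

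**Corollary 1.** *Let $T=N\tau\ge1/p$ and $d\ge C(D\log2T)^3$. Consider the best error achievable with probability $0.9$ in $N$ rounds of $\tau$ queries, in the worst case over Assumption 1 and over sets of diameter $R$. Up to factors polylogarithmic in $T$ and $d$, it equals*

$$GR\left(\frac1{\sqrt T}+\min\left\{\sqrt{\frac{p\tau}T},\ \sqrt k\Big(\frac\tau T\Big)^{3/2}\right\}\right).$$

*Thus the serial rate is retained, up to such factors, exactly when $\tau\le\tilde O(\max\{1/p,(T^2/k)^{1/3}\})$.*

**Proposition 1.** *Let $\mathcal X=\mathbb B$ and $d\ge CQN^4$. Suppose that an algorithm uses fewer than $N$ rounds and at most $Q$ queries, all in $\mathcal X$. Then on some instance satisfying Assumption 1 with $k=1$, its error is at least $G\sqrt{p/N}/2$ with probability at least $3/4$.*

In particular, no choice of step-sizes gives ASYNCADA a worst-case linear speed-up beyond $O(1/p)$ processes.

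## 8 Conclusion, limitations, and future work

Sparsity helps parallel optimization in two ways. Rare coordinates make the mean gradient small, which accounts for the threshold $1/p$. Short supports make smoothing cheap, which lets the number of useful processes grow as $T^{2/3}$. With still more processes, the attainable accuracy depends on the geometry of $\mathcal X$.

The results have three limitations. They count oracle calls, and the query points are dense and generally infeasible. They cover bounded delays, but not arbitrary lock-free schedules. Finally, the hard oracles have sparse outputs but read many input coordinates, so losses that depend on only $k$ variables per sample may be easier.

It remains open whether the $N^{-2}$ rate on the simplex can be attained with nearly optimal total work. We also do not know whether the factor $\sqrt{k/p}$ in Remark 4 can be removed.

## References

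[1] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[3] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.

[4] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[5] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Parallel submodular function minimization. NeurIPS, 2023.

[6] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.

[7] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[8] J. Duchi, M. Jordan, H. B. McMahan. Estimation, optimization, and parallelism when data is sparse. NIPS, 2013.

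[9] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.

[10] C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.

[11] P. Joulani, A. György, Cs. Szepesvári. Think out of the "Box": Generically-constrained asynchronous composite optimization and hedging. NeurIPS, 2019.

[12] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[15] B. Recht, C. Ré, S. Wright, F. Niu. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. NIPS, 2011.

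[16] R. Vitale. The Wills functional and Gaussian processes. Ann. Probab., 1996.

[17] Z. Nie, A. Shyam, B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.

## A Proofs for the framework

**Proof of Lemma 1.** (a) By Cauchy–Schwarz, $(\mathbb Eg^{(j)})^2\le\mathbb P\{g^{(j)}\ne0\}\,\mathbb E(g^{(j)})^2$. Summing gives the first bound. Taking square roots and applying Cauchy–Schwarz over $j$ gives the second.

(b) By (a), $f$ is $\sqrt kG$-Lipschitz in $\ell_\infty$. Use Jensen's inequality and $\mathbb E\|Z\|_\infty\le\sqrt{2\log2d}$.

(c) The weight is the density of $\mathcal N(v,I)$ with respect to $\mathcal N(0,I)$. Its second moment is $e^{\|v\|^2}<4$, and $\mathbb E[\|g\|^2\mid Z]\le G^2$.

(d) Integrate the subgradient along the segment. ∎

**Proof of Lemma 2.** Part (a) is the standard bound for projected SGD on a set of diameter at most $2r$.

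(b) Put $\zeta_s=\hat g_s-\nabla h(z_s)$. Convexity and non-expansiveness of $\Pi$ give, for $s<t$ and $u\in\mathcal X$,

$$2\eta(h(z_s)-h(u))\le\|z_s-u\|^2-\|z_{s+1}-u\|^2+2\eta\langle\zeta_s,u-z_s\rangle+\eta^2\|\hat g_s\|^2. \tag{3}$$

The event $\{s<t\}$ is determined by the earlier samples, and on it $z_s$ lies in the ball. The inner products therefore form a stopped martingale difference sequence, with conditional variances at most $\Gamma^2R^2$. Sum (3) over $s<t$ and use $\|z_0-u\|\le\|c-u\|$.

(c) Let $Y_s=z_{\min(s,t)}$ and $q_s=\mathbb E[(h(z_s)-h_{\min})\mathbb I\{s<t\}]$, so that $\sum_sq_s=\mathbb ES$. For deterministic $a\le b$, sum (3) from $s=a$ with $u=z_a$. Since $h(z_s)\ge h_{\min}$ for $s<t$,

$$\mathbb E\|Y_b-Y_a\|^2\le(b-a)(2\eta q_a+\eta^2\Gamma^2).$$

Let $m=\lceil\log_2B\rceil$. For $0\le j\le m$, let $s_j$ minimize $q_s$ over the integers in $[2^j,2^{j+1})$. Then $s_0=1$, $B\le s_m\le4B$, and for $j<m$,

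$$(s_{j+1}-s_j)q_{s_j}\le4\sum_{2^j\le s<2^{j+1}}q_s .$$

Also $\mathbb E\|Y_1-Y_0\|^2\le\eta^2\Gamma^2$. Thus $z_t-c$ is a sum of $m+1$ increments whose expected squared norms total at most $8\eta\,\mathbb ES+4\eta^2B\Gamma^2$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma 3.** We use two published facts.

- Every halfspace containing the centroid of a log-concave distribution has probability at least $1/e$ [13].
- For every compact $K$, $\mathbb E\exp\sup_{u\in K}(\langle Z,u\rangle-\|u\|^2/2)\le e^{w(K)}$ [16].

The second fact, applied to $K/\omega$, states that

$$(2\pi\omega^2)^{-d/2}\int e^{-\operatorname{dist}(z,K)^2/2\omega^2}dz\le e^{w(K)/\omega}\le e^N .$$

Write $\nu_u=\mathcal N(u,\omega^2I)$. It follows that $\mu\ge e^{-N}\nu_{u_0}$ for every $u_0\in K$.

Suppose that all $8N$ cuts have margin at least $\gamma$ at $u\in\mathcal X$, and let $P$ be the final set. Each cut excludes $\nu_u$-mass at most $e^{-\gamma^2/2\omega^2}=1/(16N)$, so $\nu_u(P)\ge1/2$. Choose $u_0\in K$ with $\|u-u_0\|\le\omega\sqrt N$. By Cauchy–Schwarz,

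$$\nu_u(P)^2\le\nu_{u_0}(P)\,e^{\|u-u_0\|^2/\omega^2}\le e^N\nu_{u_0}(P).$$

Hence $\mu(P)\ge e^{-2N}/4$. But the first fact gives $\mu(P)\le(1-1/e)^{8N}\le e^{-3.6N}<e^{-2N}/4$, a contradiction. ∎

## B Proof of Theorem 1

Since $w(K)\ge\operatorname{diam}(K)/\sqrt{2\pi}$, Definition 1 implies $R\le5N\omega$.

### B.1 The accelerated branch

Let $u$ minimize $f_\rho$ on $\mathcal X$. Call a step of Algorithm 1 *accurate* if the following hold:

- the estimate in line 2 is within $\theta\Delta/8$ of its mean;
- $h(\bar z)\le h_{\min}+\Delta/8$, when the ball meets $\mathcal X$;
- $M\le r^2/2$ in Lemma 2(b).

We have $\Delta\ge G\omega/(2N)$ and $r\le10N\omega$, so $\Gamma(R+r)/\Delta\le60N^2$. By Lemmas 1(d) and 2 and Markov's inequality, a step is inaccurate with conditional probability $O(N^2/\sqrt B)$. With our choice of $B$, all $16NJ$ steps are accurate with probability at least $0.9$. Assume that this is so.

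Each accepted step lowers $f_\rho(x)$ by at least $\Delta/(8N)$. We claim that a phase starting with gap $f_\rho(x)-f_\rho(u)\le2\Delta$ ends with gap at most $\Delta$. The first phase meets the hypothesis because $GR\le5GN\omega$.

Suppose instead that the gap stays above $\Delta$. Then fewer than $8N$ steps are accepted, so at least $8N$ cuts are made. Consider one of them. If the ball meets $\mathcal X$, then (2) and the rejection give

$$h(\bar z)=f_\rho(x)+\frac{f_\rho(y)-f_\rho(x)}\theta\ge f_\rho(x)-\frac{3\Delta}8 .$$

Consequently,

$$h_{\min}\ge f_\rho(x)-\Delta/2\ge f_\rho(u)+\Delta/2\ge h(u)+\Delta/2 .$$

If the ball misses $\mathcal X$, then $t=0$. In both cases Lemma 2(b) gives, for $v=z_t-c$,

$$2\langle v,u-c\rangle=\|v\|^2+\|c-u\|^2-\|z_t-u\|^2\ge\|v\|^2+\frac{r^2t}B-\frac{r^2}2 .$$

If $\|v\|>r$, the right side is at least $r\|v\|/2$. Otherwise $t=B$, and the right side is $\|v\|^2+r^2/2$. This forces $v\neq0$ and again exceeds $r\|v\|/2$. Every cut therefore has margin at least $r/4=\gamma$ at $u$, contradicting Lemma 3.

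The final gap is at most $G\omega/N$. Lemma 1(b) with $\rho=4\gamma/N$ gives the stated error. The algorithm uses $32NJ$ rounds and $O(N^7J^3)=O(N^8)$ queries.

### B.2 The unaccelerated branch

Put $L_0=\sqrt pG$. For $i=1,\dots,8N$, let $c_i$ be the current centroid and $x_i=\Pi(c_i)$. Let $\bar g_i$ be the average of $\lceil CN^3/p\rceil$ answers at $x_i$. If $\|x_i-c_i\|\ge\gamma$, cut in the direction $x_i-c_i$. Otherwise cut in the direction $-\bar g_i$, or arbitrarily if $\bar g_i=0$.

By Chebyshev's inequality, with probability at least $0.95$ every $\bar g_i$ is within $L_0/(5N)$ of its mean. Assume this.

Cuts of the first kind have margin at least $\gamma$ on all of $\mathcal X$. For a cut of the second kind, suppose that $x_i$ has error above $5L_0\gamma$. Then $\langle-\bar g_i,x^*-x_i\rangle\ge4L_0\gamma$ and $\|\bar g_i\|\le2L_0$. Since $\|x_i-c_i\|<\gamma$, the margin at $x^*$ is again at least $\gamma$.

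By Lemma 3, some $x_i$ has error at most $5L_0\gamma$. In one more round, estimate each $f(x_i)-f(x_1)$ from $\lceil CN^3/p\rceil$ samples of Lemma 1(d). With probability at least $0.95$, all estimates are within $L_0\gamma$. The point with the smallest estimate then has error at most $7L_0\gamma$. ∎

## C Proof of Theorem 2

By Lemma 1(a), an average of $\tau$ answers has second moment at most $(p+1/\tau)G^2$. Mini-batch SGD therefore has expected error at most $GR(\sqrt{p/N}+1/\sqrt T)$. With Markov's inequality, this settles the cases in which COAST uses it. In particular, if $n<\kappa$, then $N=O(J^2)$ and $J^4/N^{3/2}$ is bounded below by a constant.

In the remaining case, let $u$ minimize $f_\rho$ on $\mathcal X$. Consider a phase, put $\delta_i=f_\rho(x_i)-f_\rho(u)$, and suppose that $\delta_1\le\Delta$. Convexity and (2) give

$$\delta_{i+1}\le(1-\beta_i\theta)\delta_i+\beta_i\theta\,(h(\bar z)-h(u)).$$

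We have $t(h_{\min}-h(u))=\sum_{s<t}(h(z_s)-h(u))-S_i$, where $S_i$ is the value of $S$ in probe $i$. Lemma 2(a) and (b) then yield

$$\mathbb E\Big[\beta_i\delta_i+\frac{S_i}B\Big]\le\mathbb E\Big[\frac{\delta_i-\delta_{i+1}}\theta+\frac{\|c_i-u\|^2-\|c_{i+1}-u\|^2}{2\eta B}\Big]+\frac{\eta\Gamma^2}2+\frac{2r\Gamma}{\sqrt B}.$$

The loop condition implies $2r\Gamma/\sqrt B\le\Delta/(2\kappa)$ and $\eta\Gamma^2\le\Delta/\kappa$. Summing over $i$,

$$\mathbb E\sum_{i\le n}\Big(\beta_i\delta_i+\frac{S_i}B\Big)\le\frac{3n\Delta}\kappa. \tag{4}$$

If $\beta_i<1$, then $\|c_{i+1}-c_i\|>r$. By Lemma 2(c) and (4), the expected number of such probes is at most

$$\frac J{r^2}\Big(8\eta B\cdot\frac{3n\Delta}\kappa+4n\eta^2B\Gamma^2\Big)\le\frac{28JR^2}{r^2}\le\frac n\kappa .$$

By Markov's inequality, with probability at least $1-14/\kappa$ we have both $\sum_i\beta_i\ge n/2$ and $\sum_i\beta_i\delta_i\le n\Delta/4$. The weighted average then has gap at most $\Delta/2$.

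There are at most $J$ phases, so all succeed with probability at least $0.9$, and at most $N$ rounds are used. The final gap is below $4\kappa r\Gamma/\sqrt B=O(J^{5/2}GR/\sqrt T)$. Finally, $\rho=\theta r=O(J^{7/2}R/N^{3/2})$, and Lemma 1(b) completes the proof. ∎

## D Proofs for Section 7

### D.1 Proof of Theorem 3(i)

For the simplex, $\mathcal E_N=L/N$ and Theorem 1 applies directly. Let $\mathcal X$ be symmetric, and put $b_*=\lfloor D\rfloor$ and $A=\mathcal E_N/L$.

By symmetry and convexity, setting coordinates to zero preserves membership in $\mathcal X$. Averaging over permutations then shows that every $x\in\mathcal X$ satisfies

$$|x|_{(j)}\le\frac1j\sum_{i\le j}|x|_{(i)}\le a_j .$$

Let $\mathcal X'\subseteq\mathcal X$ be the convex hull of the $Nb_*$-sparse points of $\mathcal X$. Truncating $x^*$ to its $Nb_*$ largest entries changes $f$ by at most $\sqrt kG\,a_{Nb_*}\le\sqrt2\,\mathcal E_N$. It therefore suffices to minimize over $\mathcal X'$.

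For an $Nb_*$-sparse point of $\mathcal X$, the $N$ largest entries have $\ell_1$ norm at most $NA$. The other entries have squared Euclidean norm at most

$$\sum_{1\le b<b_*}Na_{Nb}^2\le NA^2\sum_{1\le b<b_*}\frac1b\le2NA^2\log2d .$$

Take $K$ to be the $\ell_1$ ball of radius $NA$. Then $\mathcal X'$ has $N$-scale at most $A\sqrt{2\log2d}$, and Theorem 1 gives the claim. ∎

### D.2 Proof of Theorem 3(ii) and (iii)

**The function.** Fix an integer $b\le D$. Let $\nu=\min\{1,\sqrt{pb/k}\}$ for part (ii), and $\nu=1$ for part (iii). Define

$$\lambda=\frac{\nu L}{200\,\ell\sqrt b},\qquad \Lambda=\frac{\sqrt kG}2,\qquad \Lambda'=\frac{\sqrt pG}2,\qquad n=N\ell b,$$

$$\epsilon=\lambda b\,a_n,\qquad \delta=\frac\epsilon{4N},\qquad m=\Big\lceil\frac{\Lambda N\ell}\lambda+\frac kp\Big\rceil .$$

Since $N\le\sqrt D$ and $\sqrt b/\nu\le\sqrt D$, we have $m\le102\,\ell^2D^{3/2}$ and $n\le\ell D^{3/2}$. The assumption on $d$ thus gives $d\ge2n$ and $d\ge4bm$.

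Choose uniformly random disjoint sets $I_{t,i}\subset\{1,\dots,d\}$ of size $b$, for $t\le N$ and $i\le\ell$. We call $t$ the *layer* of $I_{t,i}$. Let

$$W(x)=\max\Big\{\frac\Lambda m\sum_{j\le m}|x|_{(j)},\ \Lambda'\max_j(-x^{(j)})\Big\},$$

$$f_t(x)=\max\Big\{W(x)-2\epsilon,\ \max_{s\le t,\,i\le\ell}\Big(-\lambda\sum_{j\in I_{s,i}}x^{(j)}-s\delta\Big)\Big\},\qquad f=f_N .$$

The point equal to $a_n$ on $\bigcup I_{t,i}$ and zero elsewhere lies in $\mathcal X$. At this point $W\le\Lambda na_n/m\le\epsilon$. Hence $\min_{\mathcal X}f\le-\epsilon$.

**The oracle.** Every subgradient $u$ of every piece, and hence of $f$, satisfies $\|u\|_1\le\Lambda$ and $\|u\|\le\Lambda'$. For the first part of $W$, this uses $m\ge k/p$.

At a query point, take the subgradient $u$ of least norm and let $q_j=\min\{p,\sqrt k|u^{(j)}|/G\}$. Output $u^{(j)}/q_j$ in coordinate $j$ with probability $q_j$, and zero otherwise. This estimator is unbiased, $q_j\le p$, and $\sum_jq_j\le k$. Its second moment is at most

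$$\|u\|^2/p+G\|u\|_1/\sqrt k\le G^2 .$$

Assumption 1 therefore holds. We let the algorithm see $f(x)$ and $u$, from which it can simulate this oracle.

**A typical query.** Run the algorithm with round $t$ answered by $f_t$, and regard its output as a query of round $N$. A query $x$ of round $t$ then depends only on the algorithm's randomness and on the layers before $t$. Condition on these.

Let $H$ index the $m$ largest magnitudes of $x$, and let $\tilde x$ be $x$ with these entries set to zero. Then $\|\tilde x\|_\infty\le W(x)/\Lambda$. Let $\alpha$ be $\lambda b$ times the mean of $\tilde x$ over the coordinates outside the earlier layers. Put $\chi=1/(100N)$. The parameters satisfy

$$|\alpha|\le\frac{W(x)}{100},\qquad \frac{\lambda\sqrt{2b\ell}}\Lambda\le\chi,\qquad\text{and, in part (ii),}\quad\frac{\lambda\ell}{\Lambda'}\le\chi .$$

Call $x$ *typical* if the following hold.

1. Every set $I$ of layer at least $t$ satisfies $|\lambda\sum_{j\in I}\tilde x^{(j)}-\alpha|\le\chi W(x)$.
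2. Some set of layer $t$ is disjoint from $H$.
3. Every set of layer at least $t$ meets $H$ in fewer than $\ell$ points in part (ii), or is disjoint from $H$ in part (iii).

By Hoeffding's inequality for sampling without replacement, a given set violates condition 1 with probability at most $2e^{-\ell}$.

Now draw the remaining elements one at a time. Each lands in $H$ with conditional probability at most $2m/d\le1/(2b)$. Condition 2 thus fails with probability at most $2^{-\ell}$. A given set has at least $\ell$ points in $H$ with probability at most $\binom b\ell(2b)^{-\ell}\le2^{-\ell}$.

Over the at most $2Q$ queries, including the output, these probabilities total at most $8QN\ell\,2^{-\ell}\le1/8$. In part (iii), the stronger form of condition 3 adds at most $4Qnm/d\le1/8$. So all queries are typical with probability at least $3/4$.

**Later layers remain hidden.** Let $x$ be a typical query of round $t$. Some linear piece of layer $t$ has value at least

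$$-\alpha-\chi W(x)-t\delta .$$

Since $-x^{(j)}\le W(x)/\Lambda'$ for all $j$, every piece of a later layer has value at most

$$-\alpha+2\chi W(x)-(t+1)\delta .$$

If $W(x)\le4\epsilon$, then $3\chi W(x)<\delta$, so the later pieces lie strictly below that piece of layer $t$. If $W(x)>4\epsilon$, they are at most $0.03\,W(x)<W(x)-2\epsilon$.

In both cases $f=f_t$ in a neighbourhood of $x$. When all queries are typical, the simulated run therefore coincides with the run on $f$.

For the output $x$, either $W(x)>4\epsilon$ and $f(x)>0$, or

$$f(x)\ge-\alpha-\chi W(x)-N\delta\ge-0.04\epsilon-0.04\epsilon-0.25\epsilon>-\epsilon/2 .$$

Its error is thus at least

$$\frac\epsilon2\ge\frac{\nu L\sqrt b\,a_{Nb}}{400\,\ell^2},$$

where we used $a_n\ge a_{Nb}/\ell$. Averaging over the random sets yields a fixed instance. Choosing the best $b$ proves both parts. ∎

### D.3 Proof of Corollary 1

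The upper bound is Theorem 2. For the lower bound, take the Euclidean ball of diameter $R$. Theorem 3(ii), with $N+1$ in place of $N$ and $b=\lfloor D\rfloor$, gives the second term.

For the first term, let $q=1/(4T)\le p$ and $f(x)=\pm G\sqrt q\,x^{(1)}$, with a uniformly random sign. The oracle returns $\nabla f/q$ with probability $q$ and zero otherwise, so Assumption 1 holds. With probability at least $3/4$, all answers are zero, and the output is then independent of the sign. The error is therefore at least $GR\sqrt q/2$ with probability at least $3/8$. ∎

### D.4 Proof of Proposition 1

Let $\epsilon=G\sqrt{p/N}$ and $\delta=\epsilon/(3N)$. Choose distinct random coordinates $j_1,\dots,j_N$, and let

$$f(x)=\max_{t\le N}\big(-\sqrt pG\,x^{(j_t)}-t\delta\big).$$

Then $\min_{\mathbb B}f\le-\epsilon$. With probability $p$, the oracle returns $1/p$ times the gradient of the first maximal piece, and otherwise it returns zero. This satisfies Assumption 1 with $k=1$.

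A point of $\mathbb B$ has at most $36N^3$ coordinates with $\sqrt pG|x^{(j)}|\ge\delta/2$. Answer round $t$ using only the first $t$ pieces, and regard the output as a query of round $N$. By a union bound, with probability at least $3/4$ every query of every round $t$ satisfies $\sqrt pG|x^{(j_s)}|<\delta/2$ for all $s\ge t$.

On this event the later pieces are never maximal, so the simulated run is the true run. The output has value at least $-\delta/2-N\delta\ge-\epsilon/2$, and hence error at least $\epsilon/2$. ∎
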